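\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\setlist[enumerate]{label=(\alph*),itemsep=2pt}

\def\bZ{\boldsymbol{Z}}
\def\EX{\mathbb{E}}
\def\II{\mathbb{I}}
\def\cR{\mathcal{R}}
\def\cU{\mathcal{U}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\cM{\mathcal{M}}
\def\cP{\mathcal{P}}

\title{\textbf{Sharp sensitivity analysis and minimax design for contamination in egocentric-network randomized trials}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an egocentric-network randomized trial, unobserved edges between ego-networks bias the usual estimators of direct and indirect effects. Weinstein and Nevo removed this bias given the exposure probabilities of the units and, for the direct effect, an effect ratio and a covariance assumption. We require only an upper bound on the number of missing edges, to which further aggregate restrictions may be added. We construct bias-corrected estimators that bound each effect in expectation on every fixed network and yield the sharp bounds. The estimators of Weinstein and Nevo are special cases in which the two bounds coincide. Given also a bound on the missing edges at any one ego, we obtain confidence intervals that are valid in finite samples and cannot be uniformly shortened in the limit. For binary outcomes the bounds on the indirect effect are explicit. Finally, we show that treating fewer egos makes the sensitivity parameters unnecessary. With $n_e$ egos and missing edges of density at most $\rho$, the minimax absolute error over all designs and estimators has order $n_e^{-1/2}+\rho^{1/3}$ for both effects, and we find the exact constant when the second term dominates.
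\end{abstract}

\section{Introduction}
\label{sec:intro}

Treating one person often changes the outcomes of others. Estimators of such spillovers usually need the network along which they travel \citep{aronow2017}, and few studies can afford to measure it. In an \emph{egocentric-network randomized trial} (ENRT), investigators enroll a set of egos, let each bring in some contacts as alters, and randomize the egos \citep{buchanan2018}. The HIV prevention trial HPTN 037 had this form \citep{latkin2009}. The recorded ego-networks do not overlap, but a participant may well know other egos. Treatment then reaches units that are recorded as unexposed, which is called contamination.

\citet{wn2026} computed the resulting bias of the Horvitz--Thompson (HT) estimators and gave corrected estimators that are unbiased under randomization (their Propositions 2 and 3). The correction for the indirect effect uses the true exposure probability of each alter. On a fixed network, knowing this probability is the same as knowing how many missing edges that alter has. The correction for the direct effect uses the average exposure probability, a ratio $\kappa$ of two average effects, and an assumption that exposure probabilities are uncorrelated with effect modification. For applications, they replace the exposure probabilities by averages under a model of independent missing edges. The resulting estimators need not be consistent on the network at hand, even if the number of missing edges is specified correctly.

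In this paper, we determine what can be learned about both effects when the network is fixed and only aggregate information about it is available. Theorem~\ref{thm:dual} extends the two unbiasedness results to any sensitivity model made of a bound on the number of missing edges and optional moment restrictions. It requires no edge probabilities, no value of $\kappa$ and no covariance assumption. Theorem~\ref{thm:ci} gives a finite-sample confidence interval and shows that its limit is optimal among all valid intervals. The interval approaches the sharp bounds whenever each ego has missing edges to a vanishing fraction of the sample. By comparison, the Wald interval of \citet{wn2026} for the indirect effect can have coverage tending to zero in this regime, even with the true exposure probabilities.

These results leave an interval of positive length, which no analysis can remove when a fixed proportion of egos is treated. Theorem~\ref{thm:design} shows that the design can remove it. If the missing edges have density $\rho\to0$, both effects are consistently estimable with no bias correction. For $n_e^{-3/2}\ll\rho\ll1$ and ego-networks of equal size, the smallest worst-case mean absolute error over all designs and estimators is
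\[
\{1+o(1)\}\,\tfrac32\,(\rho/\pi)^{1/3}.
\]

Three lines of earlier work are close to ours. The first concerns misspecified networks and exposures \citep{egami2021,wn2023,chao2025}. Within it, \citet{schroder2026} give sharp bounds under pointwise limits on a ratio of exposure propensities when the network is known, and \citet{tseng2026} studies spillover inference from aggregated relational data. \citet{savje2021} allow unknown interference, but their estimand averages over the contamination that we wish to remove. The second is partial identification, from which we borrow several ideas: bounds under a limited amount of contamination \citep{horowitz1995}, linear programs over response types \citep{balke1997}, the use of dual solutions in weighting estimators \citep{ji2023}, and the projection of a confidence region \citep[e.g.,][]{duarte2024}. What needs a new argument here is that a program over unit-level types remains sharp when the data are a single dependent draw from an unknown network. The third is design-based minimax theory. \citet{kandiros2026} and \citet{karwa2026} optimize over designs and estimators for a given interference structure, and our lower bounds, like those of the former, use mixtures over finite populations. \citet{delarue2026} find that unbalanced allocation can help a class of linear estimators of the global effect under strong interference. To our knowledge, neither the sharp bounds nor the minimax error under a budget of missing edges was known.

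Section~\ref{sec:enrt} describes the trial and the existing corrections. Section~\ref{sec:sa} develops the sensitivity analysis, Section~\ref{sec:design} treats the choice of design, and Section~\ref{sec:discussion} discusses limitations. The Appendix contains the proofs.

\section{Egocentric-network randomized trials}
\label{sec:enrt}

\subsection{Setup, design, and causal estimands}

We use the model of \citet{wn2026}. The sample consists of a set $\cR_e$ of $n_e$ egos and a set $\cR_a$ of $n_a$ alters, and alter $i$ was recruited by ego $e(i)$. The population network is fixed and undirected. Only the recruitment edges are observed. Write $Z_i$ for the treatment of unit $i$, and $F_i$ for the indicator that $i$ has a treated neighbor in the population network.

\begin{assumption}[Design]
\label{ass:design}
Egos are treated independently with known probability $p\in(0,1)$. No other unit is treated.
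\end{assumption}

\begin{assumption}[Outcomes]
\label{ass:outcomes}
The observed outcome is $Y_i=Y_i(Z_i,F_i)$. The potential outcomes $Y_i(z,f)$ are fixed and lie in a known closed set $\cY$ with $\{0,1\}\subseteq\cY\subseteq[0,1]$.
\end{assumption}

\noindent Any bounded outcome can be rescaled to this range. We put $q=1-p$, $p_1=p$ and $p_0=q$. Each unit may have an observed covariate $X_i$ in a finite set $\cX$. The estimands are the indirect effect on alters and the direct effect on egos,
\[
IE=\frac1{n_a}\sum_{i\in\cR_a}\{Y_i(0,1)-Y_i(0,0)\},\qquad
DE=\frac1{n_e}\sum_{i\in\cR_e}\{Y_i(1,0)-Y_i(0,0)\}.
\]

\subsection{A common notation for alters and egos}

Let $(\cU,\theta)$ stand for either $(\cR_a,IE)$ or $(\cR_e,DE)$, and let $n=|\cU|$. For an ego, put $e(i)=i$. Let $s_j$ be the number of $i\in\cU$ with $e(i)=j$. For $i\in\cU$, let $N_i$ be the set of egos other than $e(i)$ that are adjacent to $i$. We call $d_i=|N_i|$ the \emph{latent degree} of unit $i$, and $\ell_j=|\{i\in\cU:j\in N_i\}|$ the \emph{load} of ego $j$. With $m^a$ missing alter--ego edges and $m^e$ missing ego--ego edges, the mean latent degree $\bar d$ equals $m^a/n_a$ for alters and $2m^e/n_e$ for egos.

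Unit $i$ belongs to arm $W_i=Z_{e(i)}$ and has contamination indicator $C_i=\II\{Z_j=1\text{ for some }j\in N_i\}$. These two variables are independent, and $\Pr(C_i=0)=q^{d_i}$. Set $y_i^{zf}=Y_i(z,f)$ for an ego and $y_i^{zf}=Y_i(0,\max\{z,f\})$ for an alter. In both cases,
\[
Y_i=y_i^{W_iC_i},\qquad \theta=\frac1n\sum_{i\in\cU}(y_i^{10}-y_i^{00}).
\]
A \emph{configuration} is a choice of missing edges and potential outcomes for the given sample. Limits refer to sequences of samples with $n_e\to\infty$ and $1\le s_j\le S$ for a constant $S$. Until Section~\ref{sec:design}, $p$ is fixed.

\subsection{Existing corrections on a fixed network}

Alter $i$ is exposed with probability $\pi_i^a=1-q^{d_i+1}$. The corrected estimator of \citet{wn2026} is
\[
\widehat{IE}_{adj}=\frac1{n_a}\sum_{i\in\cR_a}\frac{q}{1-\pi_i^a}\left\{\frac{W_iY_i}{p}-\frac{(1-W_i)Y_i}{q}\right\}.
\]
Their variance estimator is $n_a^{-2}\sum_j(T_j-\overline T)^2$, where $T_j$ is the total of the summands in ego-network $j$. When only $m^a$ is specified, their homogeneous model replaces the weight $q^{-d_i}$ by $(1-p\rho^a)^{-(n_e-1)}$, where $\rho^a=m^a/\{n_a(n_e-1)\}$. This removes the bias on average over their edge model. The next result shows what can happen on a particular network.

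\begin{proposition}
\label{prop:fail}
Suppose that each ego has one alter, and that each alter has $Y_i(0,1)=0$, $Y_i(0,0)=1$ and $d_i=1$. Let $n/L$ egos have load $L$.
\begin{enumerate}
\item With the homogeneous weights and the true $m^a$, the mean of $\widehat{IE}_{adj}$ tends to $qe^p\,IE\ne IE$.
\item With the true weights, if $L\to\infty$ and $L=o(n)$, the coverage of the Wald interval tends to zero.
\end{enumerate}
\end{proposition}

\noindent In (b), $L$ may grow arbitrarily slowly. The failure occurs because a shared latent ego makes different ego-networks dependent. Our analysis therefore uses the number of missing edges to control bias and the largest load to control random error.

\section{Sharp sensitivity analysis for contamination}
\label{sec:sa}

\subsection{Specifying the sensitivity model}

The \emph{type} of a unit is $t=(x,y,d)$, consisting of its covariate, its four outcomes $y^{zf}\in\cY$ and its latent degree $d\in\{0,1,\ldots\}$. Types of alters satisfy $y^{10}=y^{01}=y^{11}$. Let $\mu_n$ be the empirical distribution of the types in $\cU$. For any distribution $\mu$ of types, put $\theta(\mu)=\int\tau\,d\mu$, where $\tau(t)=y^{10}-y^{00}$. Then $\theta=\theta(\mu_n)$.

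A sensitivity model asserts that $\mu_n$ belongs to
\[
\cM=\Big\{\mu:\int h_l\,d\mu\le c_l,\ l=1,\ldots,r\Big\},
\]
where $h_1(t)=d$ and $h_2,\ldots,h_r$ are bounded continuous functions. The first constraint, $\bar d\le c_1$, bounds the number of missing edges. The others are optional. For instance, $\pm(1-q^d)\II\{x=x_0\}$ places the contamination rate of a stratum in a range suggested by validation data, and $\max\{\tau,0\}$ limits effects in one direction.

In arm $z$, the pair $(X_i,Y_i)$ of a unit of type $t$ has distribution
\[
K_z(t)=q^d\,\delta_{(x,y^{z0})}+(1-q^d)\,\delta_{(x,y^{z1})}.
\]
Write $K_z\mu=\int K_z(t)\,\mu(dt)$ and $K\mu=(K_0\mu,K_1\mu)$. For $P\in K\cM$, define
\begin{equation}
\label{eq:Theta}
\Theta(P)=\{\theta(\mu):\mu\in\cM,\ K\mu=P\}=[\theta^-(P),\theta^+(P)].
\end{equation}
The first constraint makes $\cM$ tight, so $\cM$ is convex and weakly compact. Since $K$ and $\theta$ are linear and weakly continuous, $\Theta(P)$ is indeed a compact interval.

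\subsection{Bias-corrected estimators}

An \emph{upper correction} consists of continuous functions $g_0,g_1$ on $\cX\times\cY$ and a vector $\lambda\in[0,\infty)^r$ such that every type satisfies
\begin{equation}
\label{eq:cert}
\tau(t)\le\sum_{z=0}^1\big\{q^dg_z(x,y^{z0})+(1-q^d)g_z(x,y^{z1})\big\}+\lambda^\top h(t).
\end{equation}
A \emph{lower correction} has $\lambda\le0$ and satisfies the reverse inequality. Either kind defines the estimator
\[
\widehat\theta(g,\lambda)=\frac1n\sum_{i\in\cU}\left\{\frac{W_i\,g_1(X_i,Y_i)}{p}+\frac{(1-W_i)\,g_0(X_i,Y_i)}{q}\right\}+\lambda^\top c.
\]

\begin{theorem}
\label{thm:dual}
Under Assumptions~\ref{ass:design}--\ref{ass:outcomes}, every configuration with $\mu_n\in\cM$ satisfies
\[
\sup_{\mathrm{lower}}\EX\,\widehat\theta(g,\lambda)=\theta^-(K\mu_n)\ \le\ \theta\ \le\ \theta^+(K\mu_n)=\inf_{\mathrm{upper}}\EX\,\widehat\theta(g,\lambda),
\]
where the supremum and infimum range over all lower and upper corrections.
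\end{theorem}

\noindent In particular, an estimator that arises from corrections of both kinds is unbiased. The two results of \citet{wn2026} are of this form.

\begin{exmp}[Known latent degrees]
For alters, take $X_i=d_i$, $h_2=\II\{d\ne x\}$ and $c_2=0$. Let $g_1=-g_0=q^{-x}y$ and $\lambda_1=0$. Then \eqref{eq:cert} is an equality when $d=x$. A large positive or negative $\lambda_2$ gives either inequality when $d\neq x$, without changing the estimator. This estimator is $\widehat{IE}_{adj}$, and we recover their Proposition~2.
\end{exmp}

\begin{exmp}[Known effect ratio]
For egos, let $\Delta_f=y^{1f}-y^{0f}$ and let $\bar\pi$ be the mean of $1-q^{d_i}$. Their definition of $\kappa$ and their Assumption~4 state that $\phi_1=\Delta_1-\kappa\Delta_0$ and $\phi_2=(1-q^d-\bar\pi)(\Delta_1-\Delta_0)$ have mean zero. Include $\pm\phi_1$ and $\pm\phi_2$ among the $h_l$, with bounds $0$. If $u=1+\bar\pi(\kappa-1)\ne0$, then
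\[
\tau=\{q^d\Delta_0+(1-q^d)\Delta_1-\bar\pi\phi_1-\phi_2\}/u.
\]
Thus $g_1=-g_0=y/u$ gives corrections of both kinds, and we recover their Proposition~3. Dropping $\pm\phi_2$ gives the sharp bounds for known $\kappa$ without their Assumption~4. Dropping $\pm\phi_1$ as well removes $\kappa$.
\end{exmp}

\subsection{Confidence intervals and their optimality}

The HT estimator of $K_z\mu_n$ is $\widehat P_z=(np_z)^{-1}\sum_{i\in\cU}\II\{W_i=z\}\delta_{(X_i,Y_i)}$. For a signed measure $Q$ on $\cX\times\cY$, let $\|Q\|^2=\sum_x\int_0^1Q(\{x\}\times[0,u])^2\,du$. Let $\cP_n(L)$ be the set of configurations with $\mu_n\in\cM$ and all loads at most $L$. Put
\[
B_n=\frac{(\sum_js_j^2)^{1/2}+(c_1nL)^{1/2}}{n},\qquad
r_n=B_n\left\{\frac12+\sqrt{\frac{\log(2/\alpha)}2}\right\}.
\]
With $\cM_n$ denoting the members of $\cM$ that have the covariate distribution of the sample, our interval is
\[
CI_n=\big\{\theta(\mu):\mu\in\cM_n,\ \|K_z\mu-\widehat P_z\|\le r_n/p_z\text{ for }z=0,1\big\}.
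\]
Its endpoints are the values of two convex programs.

\begin{theorem}
\label{thm:ci}
Let Assumptions~\ref{ass:design}--\ref{ass:outcomes} hold, and fix $\cM$ and $\alpha\in(0,1)$.
\begin{enumerate}
\item For every sample and every configuration in $\cP_n(L)$, with probability at least $1-\alpha$ the interval $CI_n$ contains $\Theta(K\mu_n)$, and hence $\theta$.
\item Let $L_n=o(n)$. Take configurations in $\cP_n(L_n)$ with $\mu_n\to\mu$ weakly, and put $P=K\mu$. For every $\varepsilon>0$,
\[
\Pr\big(CI_n\subseteq[\theta^-(P)-\varepsilon,\ \theta^+(P)+\varepsilon]\big)\to1.
\]
\item Let $L_n\to\infty$. Let $\mu$ satisfy all constraints of $\cM$ strictly, suppose that the covariate distributions of the samples converge to that of $\mu$, and put $P=K\mu$. If $J_n$ is any interval that covers $\theta$ with probability at least $1-\alpha$ throughout $\cP_n(L_n)$, then there are configurations in $\cP_n(L_n)$ with $\mu_n\to\mu$ along which, for every $\varepsilon>0$,
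\[
\liminf_n\Pr\big(J_n\supseteq[\theta^-(P)+\varepsilon,\ \theta^+(P)-\varepsilon]\big)\ge1-2\alpha.
\]
\end{enumerate}
\end{theorem}

\noindent Part (c) is the sense in which $\Theta(P)$ is sharp. It does not follow from \eqref{eq:Theta}, because $J_n$ may use the entire outcome vector, including the dependence created by the missing edges. The proof builds networks with different effects for which the full data are asymptotically indistinguishable. If the only constraint is $\bar d\le c_1$ with $c_1>0$, the strictness condition excludes no $P$, since every $P$ can be produced by types of degree zero.

\subsection{Bounding only the number of missing edges}

Suppose now that there are no covariates and that the only constraint is $\bar d\le c$, with $c>0$. For integers $k\ge0$, let $\beta_k=q^k(1+kp)$, and define
\[
\psi(v)=\inf_{k\ge0}\big\{(1-\beta_k)v+pq^kc\big\},\qquad
\chi(v)=\inf_{k\ge0}\frac{(1-\beta_k)v+pq^kc}{\beta_k}.
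\]

\begin{proposition}
\label{prop:closed}
Let Assumptions~\ref{ass:design}--\ref{ass:outcomes} hold.
\begin{enumerate}
\item If $\cY=\{0,1\}$ and $P_z$ has mean $a_z$, the sharp bounds on the indirect effect are
\begin{align*}
\theta^-(P)&=a_1-a_0-\min\{1-a_0,\ \psi(1-a_1),\ \chi(a_0)\},\\
\theta^+(P)&=a_1-a_0+\min\{a_0,\ \psi(a_1),\ \chi(1-a_0)\}.
\end{align*}
\item For any $\cY$, if $L_n\to\infty$ and $L_n=o(n)$, then
\[
\lim_n\ \inf_{T}\sup_{\cP_n(L_n)}\EX|T-\theta|=
\begin{cases}\psi(1/2),&\theta=IE,\\ \min\{1,2\chi(1/2)\},&\theta=DE,\end{cases}
\]
where $T$ ranges over all estimators. For $c\le1/2$, these limits are $pc$ and $2pc$.
\end{enumerate}
\end{proposition}

\noindent The homogeneous correction does not attain this error. Let $c\le1/2$, give a fraction $c$ of the alters degree one and effect $-1$, and give the others degree zero and effect $1$. The homogeneous weight tends to $e^{pc}$, so the bias tends to $pce^{pc}+(1-2c)(e^{pc}-1)$. For small $c$ this is about twice the minimax error.

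For HPTN 037, \citet{wn2026} report an uncorrected indirect effect of $-0.076$, with $p=1/2$ and an estimated $105.5$ missing edges among $263$ alters. This gives $c\approx0.40$ and $\chi(0.1)\ge\psi(0.1)>0.09$. Taking $a_1-a_0=-0.076$, the interval in (a) contains zero whenever both arm means lie in $[0.1,0.9]$. At this level of contamination, the sign of the effect then rests on a further assumption, such as monotonicity of the individual effects.

\section{Removing the sensitivity parameters by design}
\label{sec:design}

We now let the investigator choose any distribution of $\bZ$ on $\{0,1\}^{n_e}$. The only restriction on the network is $\bar d\le\rho n_e$, so that $\rho$ bounds the density of missing edges up to the factor $n_e/(n_e-1)$. Loads are unrestricted. Define
\[
R_n(\rho)=\inf_{\text{design},\,T}\ \sup_{\bar d\le\rho n_e}\EX|T-\theta|,\qquad
\omega=\frac{n_e\sum_js_j^2}{n^2}.
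\]
The factor $\omega\in[1,S]$ equals one for the direct effect, and also for ego-networks of equal size. Under a Bernoulli design, we use the standard centered HT estimator
\[
\widetilde\theta=\frac1n\sum_{i\in\cU}\left(\frac{W_i}p-\frac{1-W_i}q\right)\left(Y_i-\frac12\right).
\]

\begin{theorem}
\label{thm:design}
Under Assumption~\ref{ass:outcomes}, the following hold for both $IE$ and $DE$.
\begin{enumerate}
\item For every Bernoulli design and every configuration,
$\EX|\widetilde\theta-\theta|\le\{\omega/(4n_epq)\}^{1/2}+2p\bar d$.
\item If $\rho\to0$ and $\rho n_e^{3/2}\to\infty$, then
\[
R_n(\rho)=\{1+o(1)\}\,\frac32\left(\frac{\omega\rho}{\pi}\right)^{1/3}.
\]
This error is attained by $\widetilde\theta$ under the Bernoulli design with $n_ep=\{\omega/(8\pi\rho^2)\}^{1/3}$.
\item Uniformly in $\rho\in[0,1]$, $R_n(\rho)\asymp n_e^{-1/2}+\rho^{1/3}$, with constants depending only on $S$.
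\end{enumerate}
\end{theorem}

\noindent By (a), if the number of missing edges is $O(n_e)$, the choice $p=n_e^{-1/3}$ estimates both effects with error $O(n_e^{-1/3})$. Neither this design nor the estimator involves a sensitivity parameter. By (b), no design has a better rate over this class, even when the bound on the number of missing edges is known. For the HPTN 037 values above, with $n_e=150$ and $\rho\approx0.0027$, the formula in (b) would treat about $18\,\omega^{1/3}$ egos. This figure is only indicative, since the criterion is asymptotic and worst-case.

\section{Discussion}
\label{sec:discussion}

Exact bias correction in an ENRT requires detailed knowledge of the missing edges or of their relation to the individual effects. With aggregate knowledge, the effects lie in the intervals \eqref{eq:Theta}, which can be covered in finite samples and cannot be uniformly improved. When contamination is anticipated before the trial, a smaller treatment probability restores consistency.

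Several limitations remain. The constants in $CI_n$ are conservative, and the interval will be wide in a trial as small as HPTN 037. Our remarks on that trial use published summaries only. Theorem~\ref{thm:ci}(c) concerns the limiting interval on a least favorable sequence of configurations. It does not address the best margin around that interval, or gains from special dependence within ego-networks. It also requires strict feasibility, so for models with equality constraints we have proved Theorem~\ref{thm:dual} and Theorem~\ref{thm:ci}(a)--(b) only. Finally, Theorem~\ref{thm:design} covers one round of assignment and measurement. Repeated measurements may permit faster rates.

\begin{thebibliography}{99}
\small
\bibitem[Aronow and Samii(2017)]{aronow2017} Aronow, P. M. and Samii, C. (2017). Estimating average causal effects under general interference, with application to a social network experiment. \emph{Annals of Applied Statistics}, 11:1912--1947.
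\bibitem[Balke and Pearl(1997)]{balke1997} Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. \emph{Journal of the American Statistical Association}, 92:1171--1176.
\bibitem[Boucheron et~al.(2013)]{blm2013} Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem[Buchanan et~al.(2018)]{buchanan2018} Buchanan, A. L., Vermund, S. H., Friedman, S. R., and Spiegelman, D. (2018). Assessing individual and disseminated effects in network-randomized studies. \emph{American Journal of Epidemiology}, 187:2449--2459.
\bibitem[Chao et~al.(2025)]{chao2025} Chao, A., Spiegelman, D., Buchanan, A., and Forastiere, L. (2025). Estimation and inference for causal spillover effects in egocentric-network randomized trials in the presence of network membership misclassification. \emph{Biostatistics}, 26.
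\bibitem[Chen et~al.(2011)]{cgs2011} Chen, L. H. Y., Goldstein, L., and Shao, Q.-M. (2011). \emph{Normal Approximation by Stein's Method}. Springer.
\bibitem[Delarue and Lobel(2026)]{delarue2026} Delarue, A. and Lobel, I. (2026). Minimax-optimal static estimators under interference. arXiv:2611.02048.
\bibitem[Duarte et~al.(2024)]{duarte2024} Duarte, G., Finkelstein, N., Knox, D., Mummolo, J., and Shpitser, I. (2024). An automated approach to causal inference in discrete settings. \emph{Journal of the American Statistical Association}, 119:1778--1793.
\bibitem[Egami(2021)]{egami2021} Egami, N. (2021). Spillover effects in the presence of unobserved networks. \emph{Political Analysis}, 29:287--316.
\bibitem[Ekeland and T\'emam(1999)]{et1999} Ekeland, I. and T\'emam, R. (1999). \emph{Convex Analysis and Variational Problems}. SIAM.
\bibitem[Horowitz and Manski(1995)]{horowitz1995} Horowitz, J. L. and Manski, C. F. (1995). Identification and robustness with contaminated and corrupted data. \emph{Econometrica}, 63:281--302.
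\bibitem[Ji et~al.(2023)]{ji2023} Ji, W., Lei, L., and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.
\bibitem[Kandiros et~al.(2026)]{kandiros2026} Kandiros, V., Harshaw, C., and S\"avje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.
\bibitem[Karwa and Airoldi(2026)]{karwa2026} Karwa, V. and Airoldi, E. M. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.
\bibitem[Latkin et~al.(2009)]{latkin2009} Latkin, C. A., Donnell, D., Metzger, D., et al. (2009). The efficacy of a network intervention to reduce HIV risk behaviors among drug users and risk partners in Chiang Mai, Thailand and Philadelphia, USA. \emph{Social Science \& Medicine}, 68:740--748.
\bibitem[S\"avje et~al.(2021)]{savje2021} S\"avje, F., Aronow, P. M., and Hudgens, M. G. (2021). Average treatment effects in the presence of unknown interference. \emph{Annals of Statistics}, 49:673--701.
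\bibitem[Schr\"oder et~al.(2026)]{schroder2026} Schr\"oder, M., Oprescu, M., Feuerriegel, S., and Kallus, N. (2026). Causal inference on networks under misspecified exposure mappings: A partial identification framework. arXiv:2602.03459.
\bibitem[Tseng(2026)]{tseng2026} Tseng, Y. (2026). Spillover inference from partial aggregated relational data: Identification boundaries, polynomial-time certification, survey design, and reporting asymmetry. arXiv:2611.35560.
\bibitem[van~der Vaart(1998)]{vdv1998} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem[Weinstein and Nevo(2023)]{wn2023} Weinstein, B. and Nevo, D. (2023). Causal inference with misspecified network interference structure. arXiv:2302.11322.
\bibitem[Weinstein and Nevo(2026)]{wn2026} Weinstein, B. and Nevo, D. (2026). Sensitivity analysis for contamination in egocentric-network randomized trials with interference. arXiv:2602.05553.
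\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Proofs and technical details}

For a function $G(\bZ)$, let $\partial_jG$ be its change when $Z_j$ is switched from $0$ to $1$. Under a Bernoulli design, the Efron--Stein inequality gives
\begin{equation}
\label{eq:ES}
\EX\|G-\EX G\|^2\le pq\sum_j\EX\|\partial_jG\|^2
\end{equation}
for real $G$, and for Hilbert-valued $G$ by summing over coordinates. If $G$ is real and $|\partial_jG|\le b_j$, McDiarmid's inequality gives $\Pr(G-\EX G>t)\le\exp(-2t^2/\sum_jb_j^2)$. See \citet[Theorems 3.1 and 6.2]{blm2013}. In all lower bounds, units outside $\cU$ are given the constant outcome $0$.

\subsection{Proof of Proposition~\ref{prop:fail}}

Here $IE=-1$ and the uncorrected HT estimator has mean $q\,IE$. The homogeneous weight is $\{1-p/(n-1)\}^{-(n-1)}\to e^p$, and $qe^p<1$. This proves (a).

Let $v(i)$ be the latent ego of alter $i$. With the true weights,
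\begin{align*}
\widehat{IE}_{adj}&=-\frac1{q^2n}\sum_i(1-Z_{e(i)})(1-Z_{v(i)})\\
&=-\frac L{qn}\sum_{j:\ell_j=L}(1-Z_j)+\frac1{q^2n}\sum_i(Z_{e(i)}-p)(1-Z_{v(i)}).
\end{align*}
The terms of the last sum have mean zero. Distinct terms $i,i'$ are uncorrelated unless $v(i)=e(i')$ and $v(i')=e(i)$, so this part is $O_P(n^{-1/2})$. By the central limit theorem for the first sum, $(n/L)^{1/2}(\widehat{IE}_{adj}-IE)$ converges in distribution to $N(0,p/q)$. The variance estimator is at most $q^{-4}/n=o(L/n)$, which proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:dual}}

Put $P=K\mu_n$. Then $\theta\in\Theta(P)$ by definition. Independence of $W_i$ and $C_i$ gives
\begin{equation}
\label{eq:mean}
\EX\,\widehat\theta(g,\lambda)=\sum_z\int g_z\,dP_z+\lambda^\top c.
\end{equation}
Integrating \eqref{eq:cert} against any $\mu\in\cM$ with $K\mu=P$ shows that \eqref{eq:mean} is at least $\theta^+(P)$ for every upper correction.

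For the converse, let $Q=(Q_0,Q_1)$ range over pairs of finite signed measures on the compact set $\cX\times\cY$, with the weak$^*$ topology, and let $b\in\mathbb R^r$. Define
\[
V(Q,b)=\sup\Big\{\theta(\mu):K\mu=Q,\ \int h\,d\mu\le b\Big\},
\]
with $\sup\emptyset=-\infty$. This function is concave and at most $1$. It is also upper semicontinuous. Indeed, along a net converging to $(Q,b)$, the maximizers eventually have mean degree at most $b_1+1$. A subnet of them therefore converges weakly, its limit is feasible for $(Q,b)$, and $\theta(\cdot)$ is continuous.

An upper semicontinuous concave function that is bounded above on a locally convex space is the infimum of its continuous affine majorants \citep[Proposition I.3.1]{et1999}. Here such a majorant has the form $a+\sum_z\int g_z\,dQ_z+\lambda^\top b$, with $g_z$ continuous. Since $V(P,b)\ge-1$ for all $b\ge c$, we must have $\lambda\ge0$. At $Q=(K_0(t),K_1(t))$ and $b=h(t)$ we have $V\ge\tau(t)$, so $(g_0+a,g_1,\lambda)$ satisfies \eqref{eq:cert}. By \eqref{eq:mean}, the mean of its estimator is the value of the majorant at $(P,c)$. The infimum of these values is $V(P,c)=\theta^+(P)$. Replacing $\tau$ by $-\tau$ gives the lower bound. \qed

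\subsection{Proof of Theorem~\ref{thm:ci}(a) and (b)}

We have $\EX\widehat P_z=K_z\mu_n$. Any two possible values of $\II\{W_i=z\}\delta_{(X_i,Y_i)}$ differ by at most $1$ in the Hilbert seminorm $\|\cdot\|$, and $Z_j$ affects at most $s_j+\ell_j$ of these terms. Hence $\|\partial_j(p_z\widehat P_z)\|\le b_j:=(s_j+\ell_j)/n$. Since $\sum_j\ell_j^2\le L\sum_id_i\le c_1nL$, we have $\sum_jb_j^2\le B_n^2$.

Let $G_z=p_z\|\widehat P_z-K_z\mu_n\|$. By \eqref{eq:ES}, $\EX G_z\le B_n/2$. Also $|\partial_jG_z|\le b_j$, so McDiarmid's inequality gives $\Pr(G_z>r_n)\le\alpha/2$. When $G_0,G_1\le r_n$, every $\mu\in\cM$ with $K\mu=K\mu_n$ satisfies the constraints defining $CI_n$. This proves (a).

In (b), $B_n\to0$ and $r_n\to0$, and the event $G_0,G_1\le B_n^{1/2}$ has probability tending to one. Suppose that the inclusion can fail on this event for infinitely many $n$. Along a subsequence, there are then $\nu_n\in\cM_n$ such that $\|K_z\nu_n-K_z\mu_n\|\to0$ for both $z$ and $\theta(\nu_n)$ is at distance at least $\varepsilon$ from $\Theta(P)$. By compactness, we may assume $\nu_n\to\nu\in\cM$. Weak convergence implies convergence in $\|\cdot\|$, so $\|K_z\nu-P_z\|=0$. These two measures also have the same covariate distribution, and are therefore equal. Thus $\theta(\nu)\in\Theta(P)$, a contradiction. The same argument allows $\alpha$ to vary with $n$, provided $r_n\to0$. \qed

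\subsection{Indistinguishable configurations and proof of Theorem~\ref{thm:ci}(c)}

Fix a metric for weak convergence of type distributions.

\begin{lemma}
\label{lem:indist}
Let $L_n\to\infty$. Let $\mu^1,\ldots,\mu^m$ satisfy the constraints of $\cM$ strictly and have a common image $P$ under $K$, whose covariate distribution is the limit of those of the samples. For every $\varepsilon>0$ and all large $n$, there are priors $\Pi^1,\ldots,\Pi^m$ on $\cP_n(L_n)$ with two properties. Under $\Pi^l$, almost surely $\mu_n$ is within $\varepsilon$ of $\mu^l$ and $|\theta-\theta(\mu^l)|\le\varepsilon$. The marginal distributions of the data under any two of the priors are within $\varepsilon$ in total variation.
\end{lemma}

\begin{proof}
The construction adds a small group of ego-networks whose random outcome frequencies conceal fluctuations of order $\sqrt n$ in the rest of the sample.

\emph{Step 1: finite support.} Round all outcomes by one map from $\cY$ to a fine finite subset $\cY'\supseteq\{0,1\}$. The images under $K$ remain equal. Next, replace each type with $d>D$ by a mixture of two types of degree zero. The first has weight $q^d$ and shows $y^{z0}$ in arm $z$. The second has weight $1-q^d$ and shows $y^{z1}$. This preserves the image under $K$ and does not increase the mean degree. For fine $\cY'$ and large $D$, the new distributions are arbitrarily close to the old ones and remain strictly feasible. We may thus assume that outcomes lie in $\cY'$ and degrees are at most $D$.

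\emph{Step 2: the priors.} Classify the ego-networks by the ordered list of covariates of their units in $\cU$. The number of classes is bounded. Fix a small $\delta>0$. In a class $\Gamma$ with $|\Gamma|\ge\delta n$, designate $\lceil\delta|\Gamma|\rceil$ networks as \emph{reserve} networks and the rest as \emph{regular}. In the smaller classes, all networks are reserve networks. The designation is the same for every $l$.

Units in regular networks draw independent types from $\mu^l(\cdot\mid X_i)$. We realize their degrees as follows. For alters, number the egos modulo $n_e$, and join the $a$th alter $i$ of ego $j$ to the egos $j+(a-1)D+1,\ldots,j+(a-1)D+d_i$. For egos, partition the regular egos with drawn degree $d$ into cliques of size $d+1$, and reset to zero the degrees of the at most $D^2$ egos left over in total. In both cases, all loads are at most $SD$, and units of the same ego-network have disjoint sets $N_i$.

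Units in reserve networks have degree zero. For each class $\Gamma$, with $s$ units per network, and each arm $z$, independently draw a probability vector $u_{\Gamma z}$ uniformly from the simplex over $(\cY')^s$. Each reserve network of the class draws the outcome vector that it would show in arm $z$ from $u_{\Gamma z}$, independently across networks and arms. Finally, relabel the ego-networks by a uniform random permutation within each class, carrying their outcomes and missing edges with them.

Reserve units form a fraction $O(\delta)$ of the sample. By the law of large numbers, $\mu_n$ is within $O(\delta)+o_P(1)$ of $\mu^l$ in total variation, and all degrees are at most $D$. For small $\delta$, the configuration therefore belongs to $\cP_n(L_n)$ and has the first required property with probability tending to one. Conditioning on this event changes the prior by $o(1)$ in total variation, so it suffices to compare the unconditioned priors.

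\emph{Step 3: reduction to a table.} Let $A(\Gamma,z,v)$ count the networks of class $\Gamma$ with assignment $z$ and observed outcome vector $v$. The distribution of the data is invariant under permutations within classes. Given $A$, it is thus uniform on the corresponding orbit under every prior, and it suffices to compare the distributions of $A$. These are unaffected by the final permutation, which we now omit. Use the same $\bZ$ for all priors, and split the table under $\Pi^l$ as $A^l_{\mathrm{reg}}+A_{\mathrm{res}}$.

Given the drawn types, each entry of $A^l_{\mathrm{reg}}$ has variance $O(n)$ by \eqref{eq:ES}. Within a network, the indicators $C_i$ are independent of each other and of the arm. The conditional mean of the entry is therefore, up to $O(1)$ for the leftover egos,
\[
\sum_{j\in\Gamma\text{ regular}}p_z\prod_{i:e(i)=j}K_z(t_i)\{(X_i,v_i)\}.
\]
This is a sum of independent bounded terms. Each has expectation $p_z\prod_iP_z(v_i\mid X_i)$, which does not depend on $l$. Hence $A^l_{\mathrm{reg}}-A^{l'}_{\mathrm{reg}}=O_P(\sqrt n)$. For each $(\Gamma,z)$, this difference sums to zero over $v$, and it vanishes in the small classes.

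\emph{Step 4: concealing the difference.} Condition on $\bZ$ and the regular tables. Suppose that $k$ reserve networks of class $\Gamma$ are in arm $z$, and let $J=|\cY'|^s$. A multinomial vector with a uniformly distributed parameter is uniform on the nonnegative integer vectors of length $J$ with sum $k$. The rows $A_{\mathrm{res}}(\Gamma,z,\cdot)$ have this distribution and are independent. A given coordinate takes any given value with probability at most $(J-1)/(k+J-1)$, the probability of the value zero.

Translate such a row by an integer vector $w$ with sum zero. The total variation distance between the row and its translate is the probability that the translate has a negative coordinate, which is at most $J\|w\|_1/k$. In a large class, $k\ge\delta^2n\min(p,q)/2$ with probability tending to one. By Step 3, the conditional total variation distance between the two full tables is $O_P(n^{-1/2})$. It is bounded by one, so its expectation tends to zero.
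\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ci}(c)]
Fix $\varepsilon>0$. Mix the distributions attaining $\theta^\pm(P)$ with a small amount of $\mu$. This gives strictly feasible $\nu^\pm$ with $K\nu^\pm=P$ and $|\theta(\nu^\pm)-\theta^\pm(P)|\le\varepsilon/2$. Apply Lemma~\ref{lem:indist} to $\mu,\nu^+,\nu^-$ with accuracy $\varepsilon/2$.

Under the prior for $\nu^+$, the interval $J_n$ contains a point that is at least $\theta^+(P)-\varepsilon$ with probability at least $1-\alpha$. Under the prior for $\mu$, the same event thus has probability at least $1-\alpha-\varepsilon/2$. The lower endpoint is handled in the same way. Hence some configuration with $\mu_n$ within $\varepsilon$ of $\mu$ gives probability at least $1-2\alpha-\varepsilon$ to the event $J_n\supseteq[\theta^-(P)+\varepsilon,\theta^+(P)-\varepsilon]$. This holds for all large $n$, and letting $\varepsilon$ decrease slowly with $n$ completes the proof.
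\end{proof}

\subsection{Proof of Proposition~\ref{prop:closed}}

Let $\Phi$ be the piecewise linear interpolation of $d\mapsto1-q^d$. It is increasing and concave, and equals $1-\beta_k+pq^ku$ for $u\in[k,k+1]$. Thus $\psi(v)=v\Phi(c/v)$ for $v>0$, and $\psi(0)=0$. Since $0<\beta_k\le1$, the function $\psi$ is nondecreasing and $\psi\le\chi$. Rearranging the inequality for each $k$ shows that, for $b,v\ge0$,
\begin{equation}
\label{eq:equiv}
b\le\psi(v+b)\iff b\le\chi(v).
\end{equation}
If a set $E$ of types has mass $v$, Jensen's inequality shows that its \emph{contaminated mass} $\int_E(1-q^d)\,d\mu$ is at most $\psi(v)$. Conversely, mixing two consecutive degrees on $E$ achieves any value in $[0,\psi(v)]$ within the budget $c$.

\paragraph{Part (a).} For alters, $\theta(\mu)=a_1-a_0+\int(1-q^d)\tau\,d\mu$. Let $E=\{\tau=1\}$ have mass $v$ and contaminated mass $b$, so that $\theta(\mu)\le a_1-a_0+b$. Members of $E$ show $1$ in arm $1$. In arm $0$, they show $1$ exactly when contaminated. Hence $v\le a_1$, $b\le a_0$ and $v-b\le1-a_0$. Together with $b\le\psi(v)$ and \eqref{eq:equiv}, this gives
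\[
b\le\min\{a_0,\psi(a_1),\chi(1-a_0)\}.
\]
For attainment, let $b$ equal this minimum and put $v=\min\{a_1,1-a_0+b\}$. Then $b\le\psi(v)$, so $E$ can be given mass $v$ and contaminated mass $b$. Give the remaining mass $1-v$ degree zero. Within it, let mass $a_1-v$ have $y^{10}=1$ and mass $a_0-b$ have $y^{00}=1$. Both numbers lie in $[0,1-v]$. The resulting distribution has arm means $a_1,a_0$ and effect $a_1-a_0+b$. The reflection $y\mapsto1-y$ gives $\theta^-$.

\paragraph{Part (b).} Let $w$ be the value of $\theta^+$ for binary outcomes with $a_1=a_0=1/2$. For alters, (a) gives $w=\psi(1/2)$. For egos with these arm means,
\[
\theta(\mu)=\int(1-q^d)(y^{10}-y^{11})\,d\mu+\int(1-q^d)(y^{01}-y^{00})\,d\mu.
\]
Consider the set on which either difference equals $1$, with mass $v$ and contaminated mass $b$. In the corresponding arm, its contaminated and uncontaminated members show opposite outcomes. Thus $b\le1/2$ and $v-b\le1/2$, and \eqref{eq:equiv} bounds each integral by $b_*=\min\{1/2,\chi(1/2)\}$. For equality, put mass $1/2+b_*$, with contaminated mass $b_*$, on $(y^{10},y^{11},y^{00},y^{01})=(1,0,0,1)$. Put the rest on degree zero with $(y^{10},y^{00})=(0,1)$. Hence $w=2b_*$. If $c\le1/2$, then $\psi(v)=pc$ for all $v\ge1/2$, so $\psi(1/2)=\chi(1/2)=pc$.

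Next, every $\Theta(P)$ has length at most $2w$, whatever $\cY$ is. Take $\mu,\nu\in\cM$ with $K\mu=K\nu$. Replace each outcome $y^{zf}$ by $\II\{U\le y^{zf}\}$, using one independent uniform variable $U$ for the whole type. This preserves the degrees, arm means and effects, and the identities required of alters. The equal mixture of the rounded $\mu$ and the reflection of the rounded $\nu$ has both arm means $1/2$ and effect $\{\theta(\mu)-\theta(\nu)\}/2$. This number is therefore at most $w$.

Let $T$ be the midpoint of $CI_n$ with $\alpha=\min(B_n,1/2)$, and $T=0$ if the interval is empty. Then $\alpha\to0$ and $r_n\to0$. Every sequence of configurations has a subsequence along which $\mu_n$ converges. Along it, Theorem~\ref{thm:ci}(a)--(b) gives $|T-\theta|\le w+\varepsilon$ with probability tending to one. The error is bounded, so the worst-case risk is at most $w+o(1)$.

Conversely, by reflection and mixing with types of degree zero, there are two strictly feasible binary distributions with both arm means $1/2$ and effects arbitrarily close to $w$ and $-w$. By Lemma~\ref{lem:indist} and the inequality $|T-w|+|T+w|\ge2w$, the average Bayes risk of any estimator under the two priors is at least $w-\varepsilon$ for large $n$, where $\varepsilon>0$ is arbitrary. \qed

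\subsection{Proof of Theorem~\ref{thm:design}: upper bounds}

Separating the uncontaminated outcomes gives
\begin{equation}
\label{eq:split}
\widetilde\theta-\theta=\sum_jb_j(Z_j-p)+\frac1n\sum_iC_i\xi_i,
\end{equation}
where
\[
b_j=\frac1n\sum_{i:e(i)=j}\left(\frac{y_i^{10}-1/2}p+\frac{y_i^{00}-1/2}q\right),\quad
\xi_i=\frac{W_i(y_i^{11}-y_i^{10})}p-\frac{(1-W_i)(y_i^{01}-y_i^{00})}q.
\]
Since $|b_j|\le s_j/(2npq)$, the first sum has variance at most $\sigma^2=\omega/(4n_epq)$. The variables $C_i$ and $\xi_i$ are independent, $\EX C_i\le pd_i$, and $\EX|\xi_i|$ is at most $1$ for alters and $2$ for egos. This proves (a).

For (b), let $k=\{\omega/(8\pi\rho^2)\}^{1/3}$ and $p=k/n_e$. Then $k\to\infty$, $p\to0$, and
\begin{equation}
\label{eq:k}
\{\omega/(2\pi k)\}^{1/2}=2k\rho,\qquad \tfrac32(\omega\rho/\pi)^{1/3}=3k\rho.
\end{equation}
A sum of independent centered variables $V_j$ is within Wasserstein distance $\sum_j\EX|V_j|^3/\sum_j\EX V_j^2$ of the centered normal with the same variance \citep[Corollary 4.2]{cgs2011}. For the first sum in \eqref{eq:split}, this distance is at most $\max_j|b_j|=O(1/k)=o(k\rho)$. If $N$ is standard normal, $\EX|\sigma N+a|$ increases with $\sigma$. As a function of $a$, it is even and has second derivative at most $2/(\sigma\sqrt{2\pi})$. Therefore, uniformly in $a$,
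\begin{equation}
\label{eq:normal}
\EX\Big|\sum_jb_j(Z_j-p)+a\Big|\le\sigma\sqrt{2/\pi}+\frac{a^2}{\sigma\sqrt{2\pi}}+o(k\rho)\le2k\rho+\frac{a^2}{2\pi k\rho}+o(k\rho).
\end{equation}

\paragraph{Indirect effect.} The last term of \eqref{eq:split} has mean absolute value at most $p\bar d\le k\rho$. Taking $a=0$ in \eqref{eq:normal} bounds the risk by $\{3+o(1)\}k\rho$.

\paragraph{Direct effect.} Here $n=n_e$. Call an ego heavy if $d_j>D:=nk^{-3/4}$, and light otherwise. There are at most $\rho n^2/D$ heavy egos, so their terms $C_i\xi_i/n$ contribute at most $2\rho k^{3/4}=o(k\rho)$ to the risk.

Let $t\rho n^2/2$ be the number of edges between light egos, where $0\le t\le1$. At most $(1-t)\rho n^2/2$ edges join a heavy ego to a light one. For light $i$, let $C_i'$ indicate that $i$ has a treated light neighbor. The difference $C_i-C_i'$ is nonnegative and at most the number of treated heavy neighbors. Replacing $C_i$ by $C_i'$ therefore costs at most $(2p/n)(1-t)\rho n^2/2=(1-t)k\rho$.

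The remaining term $G=n^{-1}\sum_{i\text{ light}}C_i'\xi_i$ satisfies $|\EX G|\le2tk\rho$. It depends only on the assignments of light egos, and
\[
n|\partial_jG|\le\frac{C_j'}{pq}+\sum_{i\in N_j}|\xi_i|.
\]
The $\xi_i$ are independent, with $\EX|\xi_i|\le2$ and $\EX\xi_i^2\le1/(pq)$. By \eqref{eq:ES},
\[
\operatorname{Var}G\le\frac{2pq}{n^2}\sum_{j\text{ light}}\left(\frac{d_j}{pq^2}+\frac{d_j}{pq}+4d_j^2\right)\le2\rho\,(1/q+1+4pD)=O(\rho k^{1/4}).
\]
By \eqref{eq:k}, $(k\rho)^2\asymp\rho k^{1/2}$, so $\EX|G-\EX G|=o(k\rho)$. Taking $a=\EX G$ in \eqref{eq:normal} bounds the risk by
\[
\{2+2t^2/\pi+(1-t)+o(1)\}k\rho\le\{3+o(1)\}k\rho.
\]
All remainders are uniform over configurations. Finally, the upper bound in (c) follows from (a) with $n_ep=\min(n_e,\rho^{-2/3})/2$.

\subsection{Proof of Theorem~\ref{thm:design}: lower bounds}

Fix $\eta\in(0,1/4)$ and let $I=[1/2-\eta,1/2+\eta]$.

\begin{lemma}
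\label{lem:binom}
Let $a_1,\ldots,a_S$ be independent and uniform on $I$, and observe at most $k_s$ independent Bernoulli$(a_s)$ variables for each $s$, with fixed sample sizes. There is $k_0=k_0(\eta,S)$ such that every estimator $T$ and all weights $w_s$ satisfy
\[
\EX\Big|T-\sum_sw_sa_s\Big|\ge(1-\eta)\Big\{\frac1{2\pi}\sum_s\frac{w_s^2}{k_s+k_0}\Big\}^{1/2}.
\]
\end{lemma}

\begin{proof}
Enlarging the samples to size $k_s+k_0$ cannot increase the Bayes risk. By the Bernstein--von Mises theorem \citep[Theorem 10.1]{vdv1998}, the posterior is then within total variation distance $\epsilon$ of a product of normals with variances $a_s(1-a_s)/(k_s+k_0)$, where $\epsilon$ is random and tends to zero in probability. Integrating over the prior gives $\EX\epsilon\to0$ as $k_0\to\infty$, uniformly in the $k_s$.

Under this normal distribution, $\sum_sw_sa_s$ has variance at least $v^2=(1/4-\eta^2)\sum_sw_s^2/(k_s+k_0)$. The expected absolute loss truncated at $Av$ is minimized at the mean. The Bayes risk is hence at least $v\{\EX\min(|N|,A)-A\,\EX\epsilon\}$ for every $A>0$. Since $\sqrt{1-4\eta^2}>1-\eta$, it suffices to take $A$ and then $k_0$ large.
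\end{proof}

We prove the lower bound in (b) with one prior that is unfavorable for every assignment. Treating few egos leaves a large sampling error, and treating many makes it likely that a highly connected ego is treated. Keep $k$ as in \eqref{eq:k}, fix $M\ge2/\sqrt\eta$, and put
\[
\gamma=Mk\rho,\qquad H=\left\lfloor\frac{n_e}{(1+\eta)Mk}\right\rfloor.
\]
Then $\gamma\to0$, $H\to\infty$ and $n(k\rho)^2\to\infty$. Let $\iota=1$ for alters and $\iota=2$ for egos.

\paragraph{The prior.} Make $H$ independent draws from the egos, with probabilities proportional to $s_j^2$, and call the selected egos hubs. All outcomes in their ego-networks are zero. Independently, draw a fair sign $\zeta$ and uniform variables $a_{zs}\in I$ for each arm $z$ and size $s\le S$.

Every other ego-network $j$ draws independent bits $v_{zj}\sim\text{Bernoulli}(a_{zs_j})$, $z=0,1$, and all its units receive $y^{z0}=v_{zj}$. The event $v_{1j}-v_{0j}=\zeta$ has probability at least $1/16$. On this event, mark the network at random, in such a way that its overall marking probability given $(a,\zeta)$ is $\gamma/\iota$. Join every unit of a marked network to every hub, and add no other edges. For alters, $y^{01}=y^{11}=v_{1j}$ is forced. For egos, set $y^{z1}=1-v_{zj}$.

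By Chebyshev's inequality, the number of marked units exceeds $(1+\eta)n\gamma/\iota$ with probability $O\{1/(n\gamma)\}=o(k\rho)$. Otherwise $\bar d\le(1+\eta)\gamma H\le\rho n_e$. We may clip estimators to $[-1,1]$, so the exceptional event affects the Bayes risk by $o(k\rho)$. Let $w_s$ be the fraction of units that belong to networks of size $s$, and put $\vartheta=\sum_sw_s(a_{1s}-a_{0s})$. Then $\EX|\theta-\vartheta|=O(n^{-1/2}+H/n)=o(k\rho)$. The assignment is independent of the configuration, so it suffices to bound the Bayes risk for $\vartheta$ uniformly over fixed assignments.

Fix an assignment that treats $k_s$ networks of size $s$, and reveal the hubs to the estimator. Define
\[
u=\frac{n_e\sum_ss^2k_s}{k\sum_js_j^2},\qquad M'=(1+2\eta)M.
\]
For large $n$, the probability that some hub is treated is $1-(1-uk/n_e)^H\ge1-e^{-u/M'}$.

\paragraph{No hub is treated.} Each non-hub network $j$ in arm $z$ shows $v_{zj}$. Reveal the $a_{0s}$ and apply Lemma~\ref{lem:binom} to the $a_{1s}$. Since $\sum_ssw_s=\sum_js_j^2/n$ and $\sum_js_j^2\ge n_e$, the Cauchy--Schwarz inequality gives
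\[
\sum_s\frac{w_s^2}{k_s+k_0}\ge\frac{(\sum_ssw_s)^2}{\sum_ss^2(k_s+k_0)}\ge\frac{\omega}{uk+S^3k_0}.
\]
For large $n$ we have $S^3k_0\le\eta k$. By \eqref{eq:k}, the conditional risk is at least $2(1-\eta)k\rho/\sqrt{u+\eta}$.

\paragraph{Some hub is treated.} All marked units are contaminated. Given $(a,\zeta)$, the non-hub networks show independent bits with means $a'_{zs}$, where
\[
(a'_{1s},a'_{0s})=
\begin{cases}(a_{1s},\ a_{0s}+\zeta\gamma)&\text{for alters},\\
(a_{1s}-\zeta\gamma/2,\ a_{0s}+\zeta\gamma/2)&\text{for egos}.\end{cases}
\]
In both cases $\vartheta=\sum_sw_s(a'_{1s}-a'_{0s})+\zeta\gamma$. Reveal $a'$. The data then carry no further information about $\zeta$. With probability $1-O(\gamma)$, all coordinates of $a'$ lie in $I$ at distance more than $\gamma$ from its endpoints, and in that case $\zeta$ is still a fair sign given $a'$. For large $n$, the conditional risk is thus at least $(1-\eta)\gamma=(1-\eta)Mk\rho$.

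\paragraph{Combining the cases.} The second bound is at least the first, because $M\ge2/\sqrt\eta$. The Bayes risk for the fixed assignment is therefore at least
\[
(1-\eta)k\rho\left\{\frac{2e^{-u/M'}}{\sqrt{u+\eta}}+M\big(1-e^{-u/M'}\big)\right\}.
\]
For large $M$, the second term in braces exceeds $3$ for all $u\ge6$. On $[0,6]$, the expression in braces converges uniformly as $M\to\infty$ to
\[
\frac2{\sqrt{u+\eta}}+\frac u{1+2\eta}\ge\frac{3-\eta}{1+2\eta},
\]
where we used $2/\sqrt v+v\ge3$. Letting $n\to\infty$, then $M\to\infty$, then $\eta\to0$ gives $\liminf R_n(\rho)/(k\rho)\ge3$. This completes (b).

\paragraph{Part (c).} Take no missing edges, and let all $v_{zj}$ be independent fair bits. Under any assignment, one bit of each network is unobserved. Given the data, $\theta$ is a constant plus $\sum_j\pm s_j/(2n)$ with independent fair signs. By symmetry and Khintchine's inequality, $R_n(\rho)\ge c_0n_e^{-1/2}$ for an absolute constant $c_0>0$.

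Suppose that $R_n(\rho)/\rho^{1/3}\to0$ along some sequence. Then $R_n(\rho)\to0$, so $n_e\to\infty$. Define $\rho'$ by $(\rho')^{2/3}=R_n(\rho)\rho^{1/3}$. Eventually $\rho'\le\rho$, while $\rho'\to0$ and $R_n(\rho)/(\rho')^{1/3}\to0$. The previous bound then gives $\rho'n_e^{3/2}\to\infty$. Since $R_n(\rho')\le R_n(\rho)$, this contradicts (b). \qed

\end{document}
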